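\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On the Worst-Case Channel-Aware Age of Information: Without CSI, Randomized Scheduling Is Exactly Minimax}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Channel-Aware Age of Information (CA-AoI) of a sensor, introduced by Dedhia and Moharir, counts the slots since its last delivery in which its channel was ON. We study the smallest time-average weighted sum of CA-AoIs that a scheduler can guarantee over all ON/OFF channel processes that do not react to its decisions. For a scheduler without channel state information (CSI), which learns only whether its own transmissions succeed, we find this value exactly, for any number of sensors, any weights and any interference constraints. It is attained by a stationary randomized policy that ignores all feedback. The converse uses independent stationary channels formed by the unused service opportunities of a queue. It holds even if their law is known, and becomes tight as their ON probabilities tend to zero.

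For a single shared channel we also determine what CSI is worth. Having CSI for a sensor, even one slot late, has the same effect on the guarantee as halving that sensor's weight $w_i$, up to a relative error that vanishes with $\max_i\sqrt{w_i}/\sum_j\sqrt{w_j}$. With $n$ unit weights, current CSI for all sensors lowers the guarantee from exactly $n(n-1)$ to exactly $n(n-1)/2$.
\end{abstract}

\section{Introduction}

A monitoring station that polls many wireless sensors must divide its slots among them while knowing little about their channels. Often it learns only whether each poll was answered. The usual measure of its success, the Age of Information (AoI), charges it for every slot that passes, including those in which no update could have got through.

Dedhia and Moharir \cite{DM} proposed to charge only for missed opportunities. Their \emph{Channel-Aware Age of Information} (CA-AoI) grows when a sensor's channel is ON and the sensor is not scheduled, and stands still when the channel is OFF. For i.i.d.\ channels they gave lower bounds, Whittle index policies and randomized policies, in systems without CSI, with CSI and with partial CSI. The index policies performed best in their simulations, but the optimal cost was not determined.

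Two features set this metric apart from AoI. First, a scheduler without CSI cannot observe it, because the age grows in exactly those slots in which the channel is not tested. Second, it can be kept bounded however bad the channel is. Every policy has infinite worst-case AoI, since a channel may stay OFF forever. For CA-AoI it makes sense to ask what can be guaranteed on \emph{every} channel process, and what information improves the guarantee.

In this work we answer these questions. Consider $n$ equally weighted sensors on one shared channel. Polling at random keeps the mean CA-AoI of each sensor at most $n-1$. On identical i.i.d.\ channels, acknowledgements roughly halve this, and one might expect a well-designed policy to retain part of that gain in general. We prove that none of it can be guaranteed. Knowledge of the channels of the \emph{unscheduled} sensors, in contrast, does guarantee a factor of about two when $n$ is large.

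\subsection{Our Contributions}
Throughout, channels may be non-stationary and correlated, but do not react to the scheduler.
\begin{itemize}
\item[--] We find the exact minimax CA-AoI without CSI, for all weights and interference constraints (Theorem~\ref{th:minimax}). On a single shared channel it equals $(\sum_i\sqrt{w_i})^2-\sum_iw_i$.
\item[--] We construct independent stationary ergodic channels, with any prescribed ON probabilities $p_i\le1/16$, on which no policy without CSI improves on randomized scheduling by more than $O(\sqrt{\max_ip_i})$ (Theorem~\ref{th:converse}). This covers the optimal policy of the underlying partially observed control problem.
\item[--] For a single shared channel and CSI delayed by one slot, we design a policy whose internal state has the same explicit distribution in every slot of every channel sequence. It gives each sensor a prescribed share of the slots. With equal weights it keeps each mean CA-AoI at most $n/2+2$ (Theorem~\ref{th:virtual}).
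\item[--] For a single shared channel with full or partial CSI, we show that CSI for a sensor acts as a halving of its weight, up to an explicit remainder that is negligible when no sensor dominates (Theorem~\ref{th:partial}). For equal weights and current CSI on all sensors there is no remainder (Theorem~\ref{th:equal}).
\end{itemize}

\subsection{Related Work}
The closest work is \cite{DM}, to which the metric, the three CSI models and the randomized policy are due. That paper computes the cost of this policy on i.i.d.\ channels and finds that it does not depend on the ON probabilities. Its lower bound without CSI, $\frac12[(\sum_i\sqrt{w_ip_i})^2-\sum_iw_ip_i]$, is for i.i.d.\ channels and tends to zero with the $p_i$. Our contribution in that model is a converse that meets the randomized policy over the larger class of channels.

For AoI on i.i.d.\ channels, stationary randomized policies are within a factor two of optimal, both on one shared channel \cite{Kadota} and under general interference \cite{Talak}. Adversarial channels were introduced to AoI scheduling in \cite{BBS}, where the competitive ratio is placed between $\Omega(n)$ and $O(n^2)$. The effect of CSI on that ratio is studied for two and three users in \cite{Mandal}. Recent work gives index policies for partially observed Markov channels \cite{WangMarkov} and regret bounds for drifting channels \cite{WangRegret}. These results concern AoI and do not give a minimax value for CA-AoI. Online correlated selection \cite{Gao,BC} bounds the probability that an element is passed over in consecutive appearances. This is a tail bound for CA-AoI when the current ON set is visible.

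We borrow several ideas. Putting a price on each transmission is Whittle's relaxation \cite{Whittle88}, and fixing a random input to bound all policies is Yao's principle, used for AoI in \cite{BBS}. Lemma~\ref{lem:queue} is a discrete-time form of the classical identity between the stationary excess of a busy period and the equilibrium time to emptiness \cite{AW}. We also use the fact that a renewal process can be doubly stochastic \cite{Kingman}. The policy with CSI is inspired by partial balance and insensitivity in queueing networks \cite{Whittle85,BP}. Everything needed from these sources is proved below.

\section{Setting}
There are $n$ sensors with weights $w_i>0$, and slots $t=1,2,\dots$.

\subsection{Communication Model}
In slot $t$ the scheduler chooses $a(t)$ from a family $\mathcal A\subseteq\{0,1\}^n$, where $a_i(t)=1$ means that sensor $i$ transmits a fresh update. Every sensor transmits in some member of $\mathcal A$. The \emph{single shared channel} of \cite{DM} is the case $\mathcal A=\{a:\sum_ia_i\le1\}$.

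\subsection{Channel Model}
Let $\Lambda_i(t)=1$ if channel $i$ is ON in slot $t$, and $\Lambda_i(t)=0$ otherwise. A \emph{delivery} occurs when $a_i(t)\Lambda_i(t)=1$. A \emph{channel process} is any $\{0,1\}^n$-valued process $\Lambda$ that is independent of the scheduler's random seed. Deterministic sequences are included.

\subsection{Channel State Information (CSI) Models}
A policy chooses $a(t)$ as a function of its seed and its observations.
\begin{enumerate}
\item[--] \emph{Systems without CSI}: it observes which of its earlier transmissions were delivered.
\item[--] \emph{Systems with CSI}: it observes $\Lambda(s)$ for all $s\le t$.
\item[--] \emph{Systems with partial CSI}: it has CSI for a fixed set $n^+$ of sensors, and only acknowledgements for the remaining set $n^-$.
\end{enumerate}
We call CSI \emph{delayed} if it is available only for $s<t$.

\subsection{The Metric}
The CA-AoI of sensor $i$ starts from $X_i(1)=0$ and obeys
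\[
X_i(t+1)=\begin{cases}X_i(t)&\text{if }\Lambda_i(t)=0,\\ (1-a_i(t))(X_i(t)+1)&\text{if }\Lambda_i(t)=1.\end{cases}
\]

\subsection{Objective}
The cost of a policy $\pi$ and the minimax cost of a CSI model are
\[
J^\pi(\Lambda)=\limsup_{T\to\infty}\frac1T\,\E\sum_{t=1}^T\sum_{i=1}^nw_iX_i(t),\qquad J^*=\inf_\pi\sup_\Lambda J^\pi(\Lambda).
\]
Our results are expressed through the convex program
\begin{equation}\label{eq:R}
R(w)=\min\Big\{\sum_iw_i\Big(\frac1{\Delta_i}-1\Big):\ \Delta\in\operatorname{conv}\mathcal A,\ \Delta>0\Big\},
\end{equation}
whose minimizer we denote by $\Delta(w)$. Write $W=\sum_i\sqrt{w_i}$ and $\omega=\max_i\sqrt{w_i}$. On a single shared channel, $\Delta_i(w)=\sqrt{w_i}/W$ and $R(w)=W^2-\sum_iw_i$.

\section{Main results and discussion}
We begin with the lower bounds and then match them with policies. The proofs are in the Appendix.

\subsection{Universal Lower Bounds}
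The hard channel can be pictured as a link owned by a primary user with a random backlog. The sensor receives the service opportunities that the primary user leaves unused.

\begin{definition}[Queue channel]\label{def:queue}
Let $\Delta\in(0,1]$, $\epsilon\in(0,1/4]$ and $\rho=1-\Delta$. Define a distribution $\nu$ and two constants by
\[
\nu_0=\epsilon+(1-\epsilon)\Delta,\quad \nu_j=(1-\epsilon)\Delta\rho^j\ \ (j\ge1),\qquad \gamma=\nu_1/\nu_0,\quad \zeta=\rho-\gamma .
\]
Note that $0\le\gamma\le\rho<1$. Let $\xi(1),\xi(2),\dots$ be i.i.d., equal to $-1$ with probability $\epsilon$, to $j\ge1$ with probability $\epsilon\gamma(1-\zeta)\zeta^{j-1}$, and to $0$ otherwise. Draw $Q(1)$ from $\nu$ independently, and put $Q(t+1)=(Q(t)+\xi(t))^+$. The channel $\mathcal Q(\Delta,\epsilon)$ is ON in slot $t$ if and only if $Q(t)=0$ and $\xi(t)=-1$.
\end{definition}

\begin{theorem}\label{th:converse}
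Let $\mathcal A$ be arbitrary and $\Delta=\Delta(w)$. For any $p_1,\dots,p_n\in(0,1/16]$ there are independent stationary ergodic channels $\mathcal Q(\Delta_i,\epsilon_i)$, with ON probabilities $p_i$, on which every policy without CSI satisfies
\[
J^\pi(\Lambda)\ \ge\ R(w)-6\sqrt{\max_ip_i}\;\sum_i\frac{w_i}{\Delta_i}.
\]
This holds even if the policy knows the law of the channels and every delivered update reports the entire past of its own channel.
\end{theorem}

The proof is in Appendix~\ref{app:converse}. Its idea is clearest in the limit $\epsilon\to0$. Start from an ON slot and use a clock $u$ that runs only while the queue is empty, scaled so that ON slots occur at rate one. Let $A(u)$ be the amount of this time during which the policy plans to transmit. The chance of no delivery by time $u$ is $e^{-A(u)}$, so the ON slot contributes $\int e^{-A(u)}du$ to the age cost. Because the backlog is geometric, its contribution to the fraction of slots spent on the sensor is $\Delta^2\int e^{-\Delta u}A(u)du$. At a price of $\Delta^{-2}$ per transmission, the total is
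\[
\int_0^\infty\big(e^{-A(u)}+e^{-\Delta u}A(u)\big)\,du .
\]
The integrand is minimized pointwise by $A(u)=\Delta u$, which means transmitting at the constant rate $\Delta$ whatever has been observed.

To include CSI, define the \emph{effective weights}
\[
v_i=w_i\quad(i\in n^-),\qquad v_i=w_i/2\quad(i\in n^+).
\]
\begin{theorem}\label{th:lower}
For arbitrary $\mathcal A$ and any set $n^+$ of sensors with CSI, $J^*\ge R(v)$.
\end{theorem}
See Appendix~\ref{app:lower} for the proof.

\subsection{Scheduling Policies}
\subsubsection{System without CSI}
The stationary randomized policy draws $a(t)$ independently in each slot from a distribution on $\mathcal A$ with mean $\Delta(w)$. For a single shared channel this is the policy of \cite[Algorithm 1]{DM}.

\begin{theorem}\label{th:minimax}
For a system without CSI, with any $n$, $w$ and $\mathcal A$,
\[
\inf_\pi\sup_\Lambda J^\pi(\Lambda)=\sup_\Lambda\inf_\pi J^\pi(\Lambda)=R(w),
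\]
and the stationary randomized policy is minimax. On a single shared channel, some policy keeps the time-average mean CA-AoI of each sensor $i$ at most $x_i\ge0$ on every channel process if and only if $\sum_i1/(x_i+1)\le1$.
\end{theorem}
See Appendix~\ref{app:minimax} for the proof. Thus no use of acknowledgements, whether through indices, learning or exact Bayesian control, improves the guarantee.

\subsubsection{System with CSI}
For the rest of the paper we consider a single shared channel. A deterministic policy with delayed CSI has infinite worst-case cost when $n\ge2$. Indeed, a channel sequence can be built in advance in which precisely the unscheduled sensors are ON. Algorithm~\ref{alg} therefore ranks the sensors by randomized \emph{virtual ages} $Y_i$. Its parameters are offsets $L_i$ with $\min_iL_i=0$.

\begin{algorithm}
Draw $Z>0$ with density proportional to $e^{-z}\prod_i(L_i+z)$\;
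Draw each $Y_i$ independently and uniformly from $(0,L_i+Z)$\;
\For{$t=1,2,\dots$}{
Schedule the sensor $I$ that maximizes $Y_i-L_i$\;
After the slot, observe the set $S$ of sensors whose channels were ON\;
If $I\in S$, set $Y_I\leftarrow0$\;
Draw one exponential variable $\tau_t$ of mean $1$, and add it to $Y_i$ for all $i\in S$\;
}
\caption{Virtual age policy}\label{alg}
\end{algorithm}

\begin{theorem}\label{th:virtual}
Let $\Delta_i>0$ with $\sum_i\Delta_i=1$. There are offsets $L_i$ and numbers $c_i\ge0$ with $\sum_ic_i=1$, depending only on $\Delta$, such that Algorithm~\ref{alg} satisfies, on every channel process and in every slot,
\[
\Prob(a_i(t)=1)=\Delta_i,\qquad \E X_i(t)\le\frac{1+2c_i}{2\Delta_i}+1 .
\]
For $\Delta=\Delta(w)$ this gives $J^\pi(\Lambda)\le\frac12W^2+2W\omega$. For equal shares it gives $\E X_i(t)\le n/2+2$.
\end{theorem}
See Appendix~\ref{app:virtual} for the proof. One motivation of \cite{DM} was that poor channels should not attract a disproportionate share of the slots. Here the shares do not depend on the channels at all.

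With current CSI and equal weights, the familiar least-recently-served rule meets Theorem~\ref{th:lower} exactly (Appendix~\ref{app:equal}).

\begin{theorem}\label{th:equal}
For $n$ sensors of unit weight on a single shared channel, $J^*=n(n-1)$ without CSI and $J^*=n(n-1)/2$ with CSI.
\end{theorem}

\subsubsection{System with partial CSI}
We allot each slot at random either to a sensor in $n^-$ or to the whole set $n^+$, which runs Algorithm~\ref{alg} on the slots it receives.

\begin{theorem}\label{th:partial}
On a single shared channel, let $U=\sum_i\sqrt{v_i}$ and $\delta=\max_{i\in n^+}\sqrt{v_i}/U$, with $\delta=0$ if $n^+$ is empty. Then
\[
R(v)\le J^*\le R(v)+6\delta U^2 ,
\]
whether the CSI is current or delayed.
\end{theorem}
See Appendix~\ref{app:partial} for the proof. Since $R(v)\ge U^2(1-\max_i\sqrt{v_i}/U)$, we have, uniformly in $n^+$ as $\omega/W\to0$,
\[
J^*=\big(1+O(\omega/W)\big)\Big(\sum_{i\in n^-}\sqrt{w_i}+\sum_{i\in n^+}\sqrt{w_i/2}\Big)^2 .
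\]

\section{Discussion: Acknowledgements vs CSI}
Theorem~\ref{th:minimax} concerns guarantees, and does not say that feedback is useless on every channel. Take i.i.d.\ channels with a common ON probability $p>0$, and serve the sensors cyclically, each until it delivers. At a typical slot, the number of services completed since the last delivery of sensor $i$ is uniform on $\{0,\dots,n-1\}$. Each of them adds one missed ON slot on average, and the service in progress adds at most one more. The mean CA-AoI is therefore at most $(n+1)/2$.

On queue channels with the same small $p$, Theorem~\ref{th:converse} forces an average of at least $(1-6\sqrt p)n-1$ per sensor. The loss is thus caused by the memory of the channels. Their ON probabilities do not reveal it, and they need not shrink as $n$ grows.

Most of the benefit of CSI can be had with a number of observations per slot that does not grow with $n$.

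\begin{corollary}\label{cor:probe}
On a single shared channel, suppose that after each slot the scheduler learns the states of $b$ channels of its choice, including the scheduled one. Then it can guarantee
\[
J^\pi(\Lambda)\le\frac{W^2}2\Big(1+\frac3b+\frac{3\omega}W\Big)^2 .
\]
\end{corollary}
The proof is in Appendix~\ref{app:partial}. We do not claim that the dependence on $b$ is optimal.

\section{Conclusions}
Without CSI, the minimax CA-AoI equals the cost of stationary randomized scheduling under any interference constraints, and queue channels with small ON probabilities come arbitrarily close to the worst case. On a single shared channel with no dominant sensor, CSI halves the effective weight of a sensor, and delayed CSI suffices. We leave open the exact minimax cost when the ON probabilities are fixed in advance, the exact remainder in Theorem~\ref{th:partial}, and the value of CSI under general interference.

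\appendix

\subsection{Proof of Theorem~\ref{th:converse}}\label{app:converse}
We first study one channel $\mathcal Q(\Delta,\epsilon)$. Let $t_1<t_2<\cdots$ be its ON slots when the queue is instead started from $Q(1)=0$. Let $M$ be an independent variable with $\Prob(M=l)=\Delta\rho^{l-1}$ for $l\ge1$.

\begin{lemma}\label{lem:queue}
The channel $\mathcal Q(\Delta,\epsilon)$ is stationary and ergodic, with ON probability $p=\epsilon\nu_0\in[\epsilon^2,\epsilon]$. The mean index of its first ON slot is at most $1/(\Delta p)$. Moreover, $\E t_1=1/p$ and
\begin{equation}\label{eq:excess}
p\,\Prob(t_1\ge r)\ \ge\ (1-\epsilon)\,\Prob(t_M=r),\qquad r\ge1 .
\end{equation}
\end{lemma}
\begin{proof}
The queue moves down by at most one per slot. Hence $\nu$ is invariant if the flows across each level balance:
\[
\epsilon\nu_j=\epsilon\gamma\sum_{m<j}\nu_m\zeta^{j-1-m},\qquad j\ge1 .
\]
For $j=1$ this is the definition of $\gamma$. If it holds for $j$, the right side for $j+1$ equals $\epsilon(\zeta+\gamma)\nu_j=\epsilon\nu_{j+1}$. State $0$ is reachable from every state, so the stationary chain is ergodic, and $p=\epsilon\nu_0$.

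The slot $t_l$ is the first time that the walk $\sum_{s\le t}\xi(s)$ reaches $-l$. If $Q(1)=j$, the same increments give $t_{j+1}$ as the first ON slot. So the first ON slot of the stationary channel equals $r$ with probability $\sum_j\nu_j\Prob(t_{j+1}=r)$, which is at least $(1-\epsilon)\Prob(t_M=r)$.

We compute this probability in a second way. Let $f_r$ be the stationary probability that $r$ consecutive slots are OFF. Then $f_{r-1}-f_r$ is the probability of $r-1$ OFF slots followed by an ON slot. It is also the probability of an ON slot followed by $r-1$ OFF slots. The queue is empty after an ON slot, so the latter equals $p\,\Prob(t_1\ge r)$. This proves \eqref{eq:excess}. Summing $f_{r-1}-f_r=p\,\Prob(t_1\ge r)$ over $r$ gives $\E t_1=1/p$. Finally, the mean first ON slot is $\sum_j\nu_j(j+1)/p\le1/(\Delta p)$.
\end{proof}

A \emph{plan} is a deterministic set $\mathcal P\subseteq\{1,2,\dots\}$ of slots in which to transmit. Define
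\[
K=\inf\{l\ge1:t_l\in\mathcal P\},\qquad B=|\mathcal P\cap[1,t_1]| .
\]
Thus $K$ counts ON slots up to the first delivery, and $B$ counts transmissions up to the first ON slot.

\begin{lemma}\label{lem:plan}
There are numbers $\eta_D\to0$, depending only on $\Delta$ and $\epsilon$, such that for every plan and every integer $D\ge1$,
\[
\E\min(K,D)+\frac{1+4\epsilon}{\Delta^2}\,p\,\E B\ \ge\ \frac2\Delta-2\epsilon-\eta_D .
\]
\end{lemma}
\begin{proof}
Call slot $t$ \emph{quiet} if $Q(t)=Q(t+1)=0$, and let $u_1<u_2<\cdots$ be the quiet slots. All ON slots are quiet. Given the path of $Q$, the quiet slots are ON independently, each with probability
\[
q=\frac{\epsilon}{1-\epsilon\gamma}\le\frac\epsilon{1-\epsilon}.
\]
Let $A_j$ be the number of $u_1,\dots,u_j$ that lie in $\mathcal P$, with $A_0=0$.

Among $u_1,\dots,u_D$, at most $\min(K,D)$ slots are ON and have no delivery before them. Therefore
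\begin{equation}\label{eq:K}
\E[\min(K,D)\mid Q]\ge q\sum_{j=0}^{D-1}(1-q)^{A_j}.
\end{equation}
If each ON slot is marked independently with probability $\Delta$, the first marked slot can serve as $t_M$. With $\sigma=1-q\Delta$, this gives
\begin{equation}\label{eq:M}
\Prob(t_M\in\mathcal P\mid Q)=q\Delta\sum_{j\ge1}\sigma^{j-1}(A_j-A_{j-1})=(q\Delta)^2\sum_{j\ge1}\sigma^{j-1}A_j .
\end{equation}

For $x,y>0$ we have $x\ge y(1+\ln x-\ln y)$. Apply this with $x=(1-q)^{A_j}$ and $y=\sigma^j$. Using $\ln(1-q)\ge-q/(1-q)$ and $-\ln\sigma\ge q\Delta$, we obtain
\[
(1-q)^{A_j}\ge\sigma^j(1+jq\Delta)-\frac q{1-q}\,\sigma^jA_j .
\]
The series $q\sum_{j\ge0}\sigma^j(1+jq\Delta)$ sums to $2/\Delta-q$. Let $\eta_D$ be its tail over $j\ge D$. Substituting in \eqref{eq:K} and using \eqref{eq:M} yields
\[
\E\min(K,D)\ge\frac2\Delta-q-\eta_D-\frac{\Prob(t_M\in\mathcal P)}{(1-q)\Delta^2}.
\]
By \eqref{eq:excess},
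\[
p\,\E B=p\sum_{r\in\mathcal P}\Prob(t_1\ge r)\ge(1-\epsilon)\Prob(t_M\in\mathcal P).
\]
The claim follows because $q\le2\epsilon$ and $(1-q)(1-\epsilon)\ge1-2\epsilon\ge1/(1+4\epsilon)$ for $\epsilon\le1/4$.
\end{proof}

We now pass from plans to arbitrary policies. Write
\[
\bar X_i(T)=\frac1T\sum_{t\le T}\E X_i(t),\qquad \bar a_i(T)=\frac1T\sum_{t\le T}\E a_i(t).
\]

\begin{lemma}\label{lem:single}
Let channel $i$ be $\mathcal Q(\Delta,\epsilon)$, independent of the other channels. Suppose that the policy may observe the other channels without restriction, but observes only the deliveries of sensor $i$ and the past of channel $i$ up to its latest delivery. Then
\[
\liminf_{T\to\infty}\Big[\bar X_i(T)+1+\frac{1+4\epsilon}{\Delta^2}\,\bar a_i(T)\Big]\ge\frac2\Delta-2\epsilon .
\]
\end{lemma}
\begin{proof}
We drop the index $i$. Let $s_1<s_2<\cdots$ be the ON slots. Let $\mathcal F_k$ be generated by the seed, the entire trajectories of the other channels, and $Q(1),\xi(1),\dots,\xi(s_k)$.

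Let $\mathcal P_k$ be the set of $r\ge1$ for which the policy would schedule the sensor in slot $s_k+r$ if its channel were OFF at all times after $s_k$. This set is $\mathcal F_k$-measurable. The policy follows it up to and including the first delivery after $s_k$, because until then its observations are the same.

Let $K_k$ be the least $l\ge1$ for which $s_{k+l}$ is a delivery, and let $B_k$ count the transmissions in $(s_k,s_{k+1}]$. Given $\mathcal F_k$, the sequence $(s_{k+l}-s_k)_{l\ge1}$ has the law of $(t_l)_{l\ge1}$, by the strong Markov property. So Lemma~\ref{lem:plan} applies to $(K_k,B_k)$ conditionally on $\mathcal F_k$.

Let $N$ be the number of ON slots in $[1,T]$. Then $\{k\le N\}\in\mathcal F_k$ and $\E N=pT$. Summing Lemma~\ref{lem:plan} over $k\le N$ and dividing by $p$ gives
\begin{equation}\label{eq:sum}
\frac1p\E\sum_{k\le N}\min(K_k,D)+\frac{1+4\epsilon}{\Delta^2}\E\sum_{k\le N}B_k\ge T\Big(\frac2\Delta-2\epsilon-\eta_D\Big).
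\end{equation}
By stationarity and Lemma~\ref{lem:queue}, $\E(s_{N+1}-T)\le1/(\Delta p)$. Hence
\begin{equation}\label{eq:B}
\E\sum_{k\le N}B_k\le T\bar a(T)+\frac1{\Delta p}.
\end{equation}

On $(s_k,s_{k+1}]$ the CA-AoI has a constant, $\mathcal F_k$-measurable value $x_k$. This interval has conditional mean length $1/p$, so
\begin{align}
\frac1p\E\sum_{k\le N}\min(x_k+1,D)&=\E\sum_{k\le N}\min(x_k+1,D)(s_{k+1}-s_k)\nonumber\\
&\le T(\bar X(T)+1)+\frac D{\Delta p}.\label{eq:x}
\end{align}
For $0\le j<k$, the events $\{x_k\ge j\}$ and $\{K_{k-j}>j\}$ coincide. Therefore
\begin{equation}\label{eq:swap}
\sum_{k\le N}\min(x_k+1,D)\ge\sum_{j=0}^{D-1}\sum_{m=1}^{N-j}\one\{K_m>j\}\ge\sum_{m\le N}\min(K_m,D)-D^2 .
\end{equation}
Insert \eqref{eq:B}--\eqref{eq:swap} into \eqref{eq:sum} and divide by $T$. Let $T\to\infty$ and then $D\to\infty$.
\end{proof}

We can now prove the theorem. The ON probability of $\mathcal Q(\Delta_i,\epsilon_i)$ is continuous in $\epsilon_i$ and lies in $[\epsilon_i^2,\epsilon_i]$. So it equals $p_i$ for some $\epsilon_i\le\sqrt{p_i}\le1/4$. Take these channels to be independent, and let $\epsilon=\max_i\epsilon_i$.

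The vector $\bar a(T)$ lies in $\operatorname{conv}\mathcal A$. The first-order optimality condition for \eqref{eq:R} therefore gives
\begin{equation}\label{eq:foc}
\sum_i\frac{w_i}{\Delta_i^2}\,\bar a_i(T)\le\sum_i\frac{w_i}{\Delta_i}.
\end{equation}
Multiply Lemma~\ref{lem:single} by $w_i$, sum over $i$, and use \eqref{eq:foc} and $\Delta_i\le1$:
\[
J^\pi(\Lambda)\ge\sum_iw_i\Big(\frac2{\Delta_i}-1-2\epsilon\Big)-(1+4\epsilon)\sum_i\frac{w_i}{\Delta_i}\ge R(w)-6\epsilon\sum_i\frac{w_i}{\Delta_i}.
\]
This completes the proof.

\subsection{Proof of Theorem~\ref{th:lower}}\label{app:lower}
Let $\Delta=\Delta(v)$. Give the sensors in $n^-$ independent channels $\mathcal Q(\Delta_i,\epsilon)$, and keep the channels in $n^+$ always ON.

For $i\in n^+$ we use the standard decomposition into inter-delivery intervals \cite{Kadota}. If there are $d$ deliveries in $[1,T]$, the horizon splits into at most $d+1$ runs. On a run of length $l$, the quantity $X_i+1$ sums to
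\[
\frac{l(l+1)}2\ge\frac l2+\frac l{\Delta_i}-\frac1{2\Delta_i^2}.
\]
Since $w_i=2v_i$, it follows that
\[
w_i\bar X_i(T)\ge v_i\Big(\frac2{\Delta_i}-1-\frac{\bar a_i(T)+1/T}{\Delta_i^2}\Big).
\]
For $i\in n^-$, Lemma~\ref{lem:single} gives the same inequality up to $O(\epsilon)+o(1)$. Sum over all sensors, apply \eqref{eq:foc} with $v$ in place of $w$, and let $T\to\infty$ and then $\epsilon\to0$.

\subsection{Proof of Theorem~\ref{th:minimax}}\label{app:minimax}
Condition on the channel process. The event $X_i(t)\ge k$ requires sensor $i$ to be unscheduled in its last $k$ ON slots. Under the randomized policy this has probability at most $(1-\Delta_i)^k$. Summing over $k\ge1$ gives $\E X_i(t)\le1/\Delta_i-1$, so $J^*\le R(w)$. The channels of Theorem~\ref{th:converse} do not depend on the policy, and letting $\max_ip_i\to0$ gives $\sup_\Lambda\inf_\pi J^\pi(\Lambda)\ge R(w)$.

For the last claim, if $\sum_i1/(x_i+1)\le1$, randomize with $\Delta_i=1/(x_i+1)$. Conversely, suppose the bounds $x_i$ can be guaranteed, and take $w_i=(x_i+1)^{-2}$. Then
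\[
W^2-\sum_iw_i=J^*\le\sum_iw_ix_i=W-\sum_iw_i,
\]
so $W=\sum_i1/(x_i+1)\le1$.

\subsection{Proof of Theorem~\ref{th:virtual}}\label{app:virtual}
By conditioning, we may fix the channel sequence. Let $V(y)=\max_i(y_i-L_i)$ and $\ell_i=L_i+Z$. Since $e^{-V(y)}=\int_{z>V(y)}e^{-z}dz$, the initial vector $Y$ has density $\mu(y)=e^{-V(y)}/C(L)$ on $(0,\infty)^n$, where
\begin{equation}\label{eq:C}
C(L)=\int_{(0,\infty)^n}e^{-V(y)}dy=\int_{\mathbb R}e^{-z}\prod_i(L_i+z)^+dz .
\end{equation}
Let $Y(t)$ be the vector of virtual ages at the start of slot $t$. Ties have probability zero and are ignored.

\begin{lemma}\label{lem:inv}
For every channel sequence and every $t$, $Y(t)$ has density $\mu$.
\end{lemma}
\begin{proof}
Suppose $Y(t)$ has density $\mu$, and let $S\ne\emptyset$ be the ON set; if $S$ is empty, nothing changes. The pair formed by $Y(t)$ and $V(Y(t))+\tau_t$ has density $e^{-z}\one\{z>V(y)\}/C(L)$. Given that its second entry equals $z$, the vector $y=Y(t)$ is therefore uniform on the box $\prod_j(0,L_j+z)$. Moreover,
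\[
\tau_t=\min_j(L_j+z-y_j),
\]
and this minimum is attained at $j=I$. It suffices to show that the update $y\mapsto y'$ preserves Lebesgue measure on the box.

Let $d=\min_{j\notin S}(L_j+z-y_j)$, with $d=\infty$ if $S$ contains all sensors. The update does not change $d$. There are two cases.
\begin{itemize}
\item[--] If $I=i\in S$, then $y_i'=L_i+z-y_i$, and $y_j'=y_j+y_i'$ for $j\in S\setminus\{i\}$. This map is affine with determinant $-1$. It takes $\{I=i\}$ bijectively onto the part of the box where $y_i'=\min_{j\in S}y_j'<d$.
\item[--] If $I\notin S$, then $y_j'=y_j+d$ for $j\in S$. This is a shear, since $d$ depends only on the other coordinates. It takes $\{I\notin S\}$ bijectively onto the part of the box where $\min_{j\in S}y_j'>d$.
\end{itemize}
These images partition the box up to a null set.
\end{proof}

\begin{lemma}\label{lem:offsets}
There are offsets for which $\Prob(a_i(t)=1)=\E[1/\ell_i]=\Delta_i$ for all $i$. For these offsets, the numbers $c_i=\Delta_i\E\ell_i-1$ are non-negative and sum to one.
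\end{lemma}
\begin{proof}
Let $F(L)=\ln C(L)-\sum_i\Delta_iL_i$ for $L\in\mathbb R^n$. Adding a common constant to all $L_i$ leaves $F$ unchanged. On $\{\min_iL_i=0\}$ the function $C$ is continuous, positive and of polynomial growth, so $F\to-\infty$ as $\max_iL_i\to\infty$. Hence $F$ has a global maximizer with $\min_iL_i=0$.

Both integrals in \eqref{eq:C} can be differentiated in $L_i$ by dominated convergence. The first gives $\partial_i\ln C=\mu(I=i)$, and the second gives $\partial_i\ln C=\E[1/\ell_i]$. At the maximizer both equal $\Delta_i$. With Lemma~\ref{lem:inv}, this proves the first claim. Jensen's inequality gives $c_i\ge0$.

The density $\varphi$ of $Z$ satisfies $\varphi'(z)/\varphi(z)=\sum_i1/(L_i+z)-1$. Integrating $(z\varphi(z))'$ over $(0,\infty)$ gives
\[
0=1+\sum_i\E[Z/\ell_i]-\E Z=1+n-\sum_i\Delta_iL_i-\E Z .
\]
Thus $\sum_i\Delta_i\E\ell_i=n+1$, that is, $\sum_ic_i=1$.
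\end{proof}

\begin{lemma}\label{lem:tail}
With these offsets there are numbers $\theta_{ik}$, independent of the slot and of the channel sequence, such that $\Prob(X_i(t)\ge k)\le\theta_{ik}$ for all $k\ge1$, and
\[
\sum_{k\ge1}\theta_{ik}\le\frac{1+2c_i}{2\Delta_i}+1 .
\]
\end{lemma}
\begin{proof}
Put $h=1/\Delta_i$ and $\lambda_k=(h+k-1)/2$. If sensor $i$ has fewer than $k$ ON slots before $t$, then $X_i(t)<k$. Otherwise let $s$ be the earliest of the last $k$ of them, and let $\Gamma_k$ be the sum of the exponential variables drawn in these $k$ slots. Then $\Gamma_k$ is independent of $Y(s)$, and $X_i(t)\ge k$ implies $Y_i(t)=Y_i(s)+\Gamma_k$.

By Lemma~\ref{lem:inv}, each of $Y_i(s)$ and $Y_i(t)$ has the law of a uniform point of $(0,\ell_i)$. This law has density at most $\E[1/\ell_i]=\Delta_i$. Hence
\begin{align*}
\Prob(X_i(t)\ge k)&\le\Prob(Y_i(t)>\lambda_k)+\Prob(Y_i(s)\le\lambda_k-\Gamma_k)\\
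&\le\E\frac{(\ell_i-\lambda_k)^+}{\ell_i}+\Delta_i\,\E(\lambda_k-\Gamma_k)^+=:\theta_{ik}.
\end{align*}

For the first term, convexity gives
\[
\sum_{k\ge1}(\ell_i-\lambda_k)^+\le\int_{1/2}^\infty\Big(\ell_i-\frac{h+x-1}2\Big)^+dx\le\Big(\ell_i-\frac h2+\frac14\Big)^2 .
\]
Dividing by $\ell_i$ and taking expectations, its total contribution is at most
\begin{equation}\label{eq:first}
\E\ell_i-\frac{3h}4+\frac14+\frac{\Delta_i}{16}.
\end{equation}

For the second term only the law of each $\Gamma_k$ matters. So we may take $\chi_k=\lambda_k-\Gamma_k$ to be a random walk started at $\chi_0=(h-1)/2$, with steps $\frac12-\tau$, where $\tau$ is exponential of mean one. Define the twice continuously differentiable function
\[
H(x)=\begin{cases}\frac12e^{2x-1/2},&x\le\frac14,\\ (x+\frac14)^2+\frac14,&x\ge\frac14.\end{cases}
\]
We claim that $H(x)+H'(x)-H(x+\frac12)\ge x^+$. Since $H''\le2$ and $H'(x)\ge2x+\frac12$, the left side is at least $H'(x)/2-\frac14\ge x$. Since $H''\le2H'$, we also have $H(x+\frac12)-H(x)\le\frac{e-1}2H'(x)$, so the left side is non-negative.

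Integration by parts gives $\E(H+H')(x-\tau)=H(x)$. Consequently
\[
\E H(\chi_{k-1}+\tfrac12)=\E(H+H')(\chi_k)\ge\E\chi_k^++\E H(\chi_k+\tfrac12).
\]
Telescoping, and using $H\ge0$ and $h\ge1$,
\begin{equation}\label{eq:second}
\Delta_i\sum_{k\ge1}\E\chi_k^+\le\Delta_iH(h/2)=\frac h4+\frac14+\frac{5\Delta_i}{16}.
\end{equation}
Add \eqref{eq:first} and \eqref{eq:second}, and substitute $\E\ell_i=(1+c_i)h$.
\end{proof}

The bound on $\E X_i(t)$ follows by summing the tails. For $\Delta_i=\sqrt{w_i}/W$, we use $\sum_ic_i=1$ and $\sum_iw_i\le W\omega$ to get
\begin{equation}\label{eq:total}
\sum_iw_i\sum_{k\ge1}\theta_{ik}\le W\sum_i\sqrt{w_i}\Big(\frac12+c_i\Big)+\sum_iw_i\le\frac{W^2}2+2W\omega .
\end{equation}
For equal shares, take $L=0$. Then $Z$ has the Gamma law of shape $n+1$, so $\E[1/Z]=1/n$ and $c_i=1/n$. This completes the proof.

\subsection{Proof of Theorem~\ref{th:equal}}\label{app:equal}
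The value without CSI is given by Theorem~\ref{th:minimax}, and the lower bound with CSI by Theorem~\ref{th:lower}. For the upper bound, keep the sensors in a list. In each slot serve the first sensor in the list whose channel is ON, if there is one, and move it to the end.

We claim that $X_i(t)$ never exceeds the number of sensors behind $i$. The served sensor has age zero. For any other ON sensor, both quantities increase by one. For an OFF sensor, the age is unchanged and the number behind it does not decrease. Hence $\sum_iX_i(t)\le n(n-1)/2$ in every slot.

\subsection{Proofs of Theorem~\ref{th:partial} and Corollary~\ref{cor:probe}}\label{app:partial}
Partition the sensors into groups of two kinds. A \emph{blind} group consists of one sensor $i$, which transmits in every slot allotted to it; put $\kappa_G=w_i$. An \emph{observed} group runs Algorithm~\ref{alg} on the slots allotted to it, with shares proportional to $\sqrt{w_i}$. It needs to observe only its own channels in those slots. For such a group put
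\[
\kappa_G=\tfrac12W_G^2+3W_G\omega_G\le\tfrac12(W_G+3\omega_G)^2,
\]
where $W_G$ and $\omega_G$ are the sum and the maximum of $\sqrt{w_i}$ over $G$.

\begin{lemma}\label{lem:groups}
If each slot is allotted independently to group $G$ with probability $\beta_G$ proportional to $\sqrt{\kappa_G}$, then on every channel process and in every slot,
\[
\sum_iw_i(\E X_i(t)+1)\le\Big(\sum_G\sqrt{\kappa_G}\Big)^2 .
\]
\end{lemma}
\begin{proof}
Fix the channel sequence and a sensor $i\in G$. List its ON slots before $t$ in reverse order. Extend the list by infinitely many fictitious slots, each also allotted to $G$ independently with probability $\beta_G$. Let the allotted entries occupy positions $g_0,g_0+g_1,\dots$, so that $\E g_k=1/\beta_G$.

Let $X_i^G$ be the CA-AoI at time $t$ when only the slots allotted to $G$ are counted. Then
\[
X_i(t)+1\le g_0+\sum_{k\ge1}g_k\one\{X_i^G\ge k\}.
\]
For a blind group, $X_i^G=0$. For an observed group, condition on the whole allotment. The group then faces a fixed channel sequence, so Lemma~\ref{lem:tail} bounds the conditional probability of $X_i^G\ge k$ by $\theta_{ik}$. Hence $\E X_i(t)+1\le(1+\sum_k\theta_{ik})/\beta_G$. By \eqref{eq:total} and $\sum_{i\in G}w_i\le W_G\omega_G$, each group contributes at most $\kappa_G/\beta_G$, and the claim follows.
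\end{proof}

For Theorem~\ref{th:partial}, the lower bound is Theorem~\ref{th:lower}, and the case $n^+=\emptyset$ is Theorem~\ref{th:minimax}. Otherwise let $G=n^+$ be one observed group, and make every other sensor a blind group. With $W^-=\sum_{i\in n^-}\sqrt{w_i}$, we have $U=W^-+W_G/\sqrt2$ and $\omega_G=\sqrt2\,\delta U$. Then
\[
(W^-+\sqrt{\kappa_G})^2\le(W^-)^2+\sqrt2\,W^-(W_G+3\omega_G)+\kappa_G=U^2+3\sqrt2\,\omega_GU=U^2+6\delta U^2 .
\]
Subtracting $\sum_iw_i\ge\sum_iv_i$ in Lemma~\ref{lem:groups} gives the upper bound.

For Corollary~\ref{cor:probe}, sort the sensors by decreasing weight and cut the list into observed groups of size $b$, the last possibly smaller. The first group has $\omega_G=\omega$. For each later group, $\omega_G$ is at most $1/b$ times the value of $W_G$ for the preceding group. Hence $\sum_G\omega_G\le\omega+W/b$, and
\[
\sum_G\sqrt{\kappa_G}\le\frac{W+3\omega+3W/b}{\sqrt2}.
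\]
Lemma~\ref{lem:groups} completes the proof.

\end{document}
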